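\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rnd}{\R^{n\times d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Robustness Law for Neural\\ Networks that Predict Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy a continuous network must lose when its target is a set, and how many spare output slots prevent the loss.
Earlier results on this \textit{responsibility problem} establish that discontinuities exist.
We prove that, for $n$ Gaussian elements in high dimension $d$, every network with $N\ll nd$ slots makes a large error within distance about $\sqrt N$ of a typical set, whose norm is about $\sqrt{nd}$.
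For $n\log n\ll N\ll nd$ we find the whole trade-off: away from its jumps, the optimal normalised error under perturbations of size $r$ is $1-1/\lceil r^2/N\rceil+o(1)$.
\end{abstract}

\section{Introduction}

A network that predicts a set writes its answer into an ordered list of output slots, so it must decide which slot represents which element.
The \textit{responsibility problem} \citep{fspool} is that this decision cannot be made continuously.
\citet{hayes} showed that every such assignment has uncountably many discontinuities, and \citet{dym} proved related impossibility results for frames and for other groups.
The number of continuous local orderings needed to cover all sets, known as the Schwarz genus, was bounded by \citet{vassiliev} and \citet{karasev} and has recently been computed \citep{genus}.

These results leave the practical questions open.
A continuous network need only fail on inputs of tiny probability, and a single exchange of responsibility spoils only two elements.
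Practical models also use iterative refinement \citep{dspn,slot} or many more slots than objects \citep{detr}, and either might remove the difficulty.
We ask how large the unavoidable error is, how close to typical data it occurs, and what spare slots achieve.
For $n$ standard Gaussian elements of $\R^d$ and $N$ slots, with $n\log n\ll N\ll nd$, one formula answers all three questions.
Under perturbations of the set of size $r$, the least possible normalised error is
$$
1-\frac{1}{\lceil r^2/N\rceil}+o(1),
$$
provided that $r^2/N$ tends to a non-integer.
The error thus climbs through the values $0,\frac12,\frac23,\frac34,\dots$ towards $1$, the error of always predicting zero.
The lower bound is non-asymptotic, holds for every $N$, and assumes nothing about the size or Lipschitz constant of the network.

Concentration of measure places a typical input near one decision boundary \citep{gilmer,fawzi}.
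Our lower bound needs an input at which all slots fail together.
We obtain it from a waist inequality for an arbitrary finite symmetry group, proved by following the squared distance to the failure set under the heat flow.
Its closest relatives are the waist theorem of \citet{gromov}, which concerns an unspecified fibre of a map, and the escape theorem of \citet{gordon}, which gives a bound of this kind for antipodal symmetry.
The use of Morse indices follows \citet{af} and, in space-time, \citet{white}.
For the upper bound, we use spare slots to resolve ties in the lexicographic order, following the stratification of \citet{fox}.

The results apply to any continuous model that predicts a set of high-dimensional objects, such as audio sources, masks or feature vectors.
For boxes and point clouds, where $d$ is small, we prove a worst-case counterpart with a threshold at $N\sim nd$.

\section{The Robustness Law}

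We represent a set of $n\geq2$ elements by a matrix $X\in\rnd$ with rows $x_1,\dots,x_n$, allowing repeated rows.
The symmetric group $S_n$ acts by permuting rows.

\begin{definition}
A predictor with $N$ slots is a continuous map $f\colon\rnd\to\R^{N\times d}$ such that $f(\pi X)=f(X)$ for all $\pi\in S_n$.
Its rows $f_1,\dots,f_N$ are its slots, and $\cF_N$ denotes the set of all such predictors.
\end{definition}

This includes any continuous network applied to an observation that depends continuously on the set, such as a pooled code or a mixture of sources.
It also includes any fixed number of continuous refinement steps, for each value of the random seed.

\begin{definition}
The loss of $f$ at $X$, and the robust risk at radius $r$, are
$$
\ell_f(X)\triangleq\frac1{nd}\sum_{i=1}^n\min_{j}\|x_i-f_j(X)\|^2,
\qquad
R(N,r)\triangleq\inf_{f\in\cF_N}\E\max_{\|X'-X\|_F\leq r}\ell_f(X'),
$$
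where in the expectation $X$ has independent standard Gaussian entries.
\end{definition}

Unused slots cost nothing.
A lower bound on $\ell_f$ therefore applies to the Chamfer and Hungarian losses after any rule for discarding slots, including confidence thresholds and non-maximum suppression.
Note that $f(X')$ is compared with $X'$ itself.
The discontinuous map that sorts the rows has zero loss everywhere, so the risk measures only the cost of continuity.

Our first tool is the following form of the Borsuk--Ulam theorem, due to \citet{dold}.

\begin{theorem}\label{thm:dold}
Let $\Gamma$ be a nontrivial finite group.
There is no equivariant map from a $(k-1)$-connected finite free $\Gamma$-complex to a finite free $\Gamma$-complex of dimension at most $k-1$.
\end{theorem}

This will force a failure somewhere.
The next result, our waist inequality, places one near a typical input (see Appendix~\ref{apdx:proofs} for the proof).

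\begin{theorem}\label{thm:waist}
Let a finite group $\Gamma$ act orthogonally on $\R^M$, let $Z\subset\R^M$ be closed and invariant, and let $\xi$ be a standard Gaussian vector.
If $k\geq0$ is an integer and
$$
\E\dist(\xi,Z)^2>k,
$$
then every finite free $\Gamma$-complex of dimension at most $k$ has an equivariant map to $\R^M\setminus Z$.
\end{theorem}

A linear subspace of codimension $k$, with $\Gamma=\{\pm1\}$, shows that the constant is optimal.
Together the two theorems give our lower bound (proved in Appendix~\ref{apdx:main}).

\begin{theorem}\label{thm:lower}
Let $X=g(\xi)$, where $\xi\in\R^{n\times m}$ is standard Gaussian and $g\colon\R^{n\times m}\to\rnd$ is $1$-Lipschitz and $S_n$-equivariant.
Suppose that, with probability at least $1-\beta$, all distances between rows of $X$ are at least $\rho>0$.
Let $2\leq s\leq p\leq n$ be integers with $p$ prime, let $u>0$, and put
$$
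r=\sqrt{(s-1)N}+u.
$$
Then for every $f\in\cF_N$, with probability at least $1-\beta-e^{-u^2/2}$, there is an $X'$ in the range of $g$ with $\|X'-X\|_F\leq r$ and
$$
\ell_f(X')\geq\Bigl(1-\frac1s\Bigr)\frac{\rho^2}{2d}\left(\frac{p\lfloor n/p\rfloor}{n}-\frac{4r}{\rho\sqrt n}\right).
$$
\end{theorem}

The elements need not be Gaussian or independent, and $X'$ lies in the support of the data distribution.
For standard Gaussian elements with $\log n=o(d)$, a union bound shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\|x_i\|^2=(1+o(1))d
\quad\text{and}\quad
\|x_i-x_k\|^2=(2+o(1))d
\qquad\text{for all } i\neq k.
\end{equation}
Take $N=n\to\infty$, the number of slots considered by \citet{hayes}.
The elements have length about $\sqrt d$, yet moving them by a root-mean-square distance of $1+o(1)$ already forces a loss of at least $\frac12-o(1)$.

For the converse, we count the ties met when sorting.

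\begin{definition}
Let $b_t(X)$ be the number of distinct rows in the first $t$ columns of $X$.
The tie count of $X$ is $\kappa(X)\triangleq\sum_{t=1}^d\bigl(n-b_t(X)\bigr)$.
\end{definition}

If each slot may share its responsibility among $s$ elements, then $Ns-n$ ties can be resolved continuously (Appendix~\ref{apdx:main}).

\begin{lemma}\label{lem:assign}
Let $Ns\geq n$ and $\delta>0$, and let $C\subset\rnd$ be a compact $S_n$-invariant set on which $\kappa\leq Ns-n$.
There is a continuous equivariant map $w\colon\rnd\to[0,1]^{n\times N}$ such that:
\begin{enumerate}
\item every column of $w(X)$ has at most $s$ nonzero entries;
\item if $X\in C$ and $x_i$ is at distance at least $\delta$ from all other rows, then row $i$ of $w(X)$ contains a $1$.
\end{enumerate}
\end{lemma}

A Gaussian matrix is far from all matrices with many ties, and this yields the upper bound (also in Appendix~\ref{apdx:main}).

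\begin{lemma}\label{lem:upper}
Fix an integer $s\geq1$, and let $n\to\infty$ with $n\log n=o(N)$ and $N=o(nd)$.
If $\limsup r^2/N<s$, then $\limsup R(N,r)\leq1-1/s$.
\end{lemma}

The two bounds meet, which is our main result.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with $n\log n=o(N)$ and $N=o(nd)$.
If $r^2/N\to\lambda\in(0,\infty)\setminus\Z$, then
$$
R(N,r)\longrightarrow1-\frac1{\lceil\lambda\rceil}.
$$
\end{theorem}
\begin{proof}
Put $s=\lceil\lambda\rceil$.
Lemma~\ref{lem:upper} gives the upper bound, which suffices when $s=1$.
For $s\geq2$, fix a prime $p\geq s$ and apply Theorem~\ref{thm:lower} with $g$ the identity and $u=r-\sqrt{(s-1)N}\to\infty$.
The hypotheses imply $\log n=o(d)$, so by \eqref{eq:typical} we may take $\rho^2=(2-o(1))d$ and $\beta=o(1)$.
Since $r=o(\sqrt{nd})$, we obtain $R(N,r)\geq1-1/s-o(1)$.
\end{proof}

In particular, consider a relative perturbation $\epsilon=r/\sqrt{nd}$ with $(\log n)/d\ll\epsilon^2\ll1$.
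The risk falls from $\frac12$ to $0$ as the number of slots passes $\epsilon^2nd$.
At the other extreme, a vanishing relative perturbation makes any predictor with $o(nd)$ slots no better than a constant (Appendix~\ref{apdx:main}).

\begin{corollary}\label{cor:collapse}
Let $n\to\infty$ with $\log n=o(d)$ and $N=o(nd)$.
There is an $r=o(\sqrt{nd})$ such that, for every $f\in\cF_N$, a standard Gaussian $X$ lies with probability $1-o(1)$ within distance $r$ of some $X'$ with $\ell_f(X')\geq1-o(1)$.
\end{corollary}

Finally, let $d$ be fixed.
On the unit cube, a grid of at most $n$ slots that ignores the input has loss $O(n^{-2/d})$.
In the worst case, no predictor improves on this order until it has about $nd$ slots (Appendix~\ref{apdx:main}).

\begin{theorem}\label{thm:fixed}
Fix $d\geq2$ and $\eta\in(0,1)$.
There is a $c>0$ such that the following holds for all large $n$.
Let $C$ consist of the matrices with rows in $[0,1]^d$ at mutual distances at least $cn^{-1/d}$.
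If $N\leq(1-\eta)nd$, then $\max_C\ell_f\geq cn^{-2/d}$ for every $f\in\cF_N$.
If $N\geq d(n-1)+1$, then some $f\in\cF_N$ has $\ell_f=0$ on $C$.
\end{theorem}

\section{Conclusion}

In high dimension, the responsibility problem causes large errors close to nearly every input.
No continuous architecture with $o(nd)$ slots avoids them, and Theorem~\ref{thm:main} gives the asymptotically exact exchange between slots, robustness and accuracy.
We have not shown that the radius in Theorem~\ref{thm:lower} is optimal when $N=O(n\log n)$, and our optimal predictors come with no bound on network size.
The lower bounds do not cover discontinuous steps that compute the slots, or randomness drawn after the input is chosen, so these are the remaining routes to robust models with few slots.

\appendix
\section{Proofs}\label{apdx:proofs}

Equivariant maps are always continuous.
A space is $(-1)$-connected if it is nonempty, and every space is $q$-connected for $q\leq-2$.

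\begin{proof}[Proof of Theorem~\ref{thm:waist}]
By monotone convergence, the hypothesis still holds after we add to $Z$ the complement of a sufficiently large open ball about the origin.
Then $h(x)=\dist(x,Z)^2$ is continuous, invariant and compactly supported.
The function $h(x)-\|x\|^2$ is an infimum of affine functions, so it is concave.

\emph{The heat flow.}
For $t>0$ put $h_t(x)=\E\,h(x+\sqrt t\,\xi)$.
This function is smooth and invariant, and $h_t(x)-\|x\|^2$ is again concave.
Thus
$$
\partial_th_t=\tfrac12\Delta h_t,\qquad\nabla^2h_t\preceq2I.
$$
Since $h_1(0)>k$, we can choose $\delta>0$ such that
$$
H(x,t)\triangleq h_t(x)-kt-\delta
$$
satisfies $H(0,1)>0$.
Choose $t_0\in(0,1)$ with $\sup|h_{t_0}-h|\leq\delta$.
We record three facts.
\begin{enumerate}
\item[(a)] If $H(x,t_0)>0$, then $h(x)>0$, so $x\notin Z$.
\item[(b)] On $\R^M\times[t_0,1]$, the function $H$ has a finite supremum $H^*$ and the set $\{H>0\}$ is bounded, because $h$ has compact support.
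\item[(c)] Wherever $\partial_tH>0$, the matrix $\nabla_x^2H$ has at least $k+1$ positive eigenvalues, because its trace exceeds $2k$ and each eigenvalue is at most $2$.
\end{enumerate}

\emph{A function on space-time.}
Let $\vartheta\colon\R\to[t_0,1]$ be smooth and nondecreasing, equal to $t_0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Define
$$
\Psi(x,v)=e^{-v}H(x,\vartheta(v)),
\qquad\text{so that}\qquad
\partial_v\Psi=e^{-v}\vartheta'(v)\,\partial_tH-\Psi.
$$
At a critical point with $\Psi>0$ we have $\vartheta'\,\partial_tH>0$, and hence $0<v<1$ and $\partial_tH>0$.
By (c), the Hessian of $\Psi$ there is positive definite on a subspace of dimension $k+1$.
For $v\notin(0,1)$ we have $\partial_v\Psi=-\Psi$.
With (b), this shows that for each $a>0$ the gradient of $\Psi$ has norm at least $a$ on $\{\Psi\geq a\}$, outside a compact set.

\emph{The deformation.}
Let $K$ be a finite free $\Gamma$-complex of dimension at most $k$.
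Choose a closed $k$-connected Riemannian manifold $S$ on which $\Gamma$ acts freely by isometries, such as a Stiefel manifold of frames indexed by $\Gamma$ in a space of high dimension.
Extending cell by cell gives an equivariant map $\varphi\colon K\to S$.
Let $\Gamma$ act trivially on $v$.
Then $\Psi$ descends to the complete manifold
$$
Y=(\R^M\times\R\times S)/\Gamma,
$$
and the statements about its Hessian and gradient remain true there.

Put $a_0=\Psi(0,1)>0$.
The critical points in $\{\Psi\geq a_0/4\}\subset Y$ form a compact set.
An arbitrarily $C^2$-small, compactly supported perturbation therefore gives a function $\widetilde\Psi$ whose critical points in $\{\widetilde\Psi\geq a_0/3\}$ are nondegenerate.
We take the perturbation so small that $|\widetilde\Psi-\Psi|<\min\{1,a_0/12\}$ and, by compactness, the Hessian at each of these points still has at least $k+1$ positive eigenvalues.
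Choose regular values $a\in(a_0/3,a_0/2)$ and $b>H^*+1$.

The gradient bound gives the Palais--Smale condition on $\{\widetilde\Psi\geq a\}$.
By Morse theory for $-\widetilde\Psi$ \citep{palais}, this set is obtained from $\{\widetilde\Psi\geq b\}$, up to homotopy, by attaching cells of dimension at least $k+1$.
The map $K/\Gamma\to Y$ induced by $z\mapsto(0,1,\varphi(z))$ takes values in $\{\widetilde\Psi\geq a\}$.
Since $\dim K\leq k$, it is homotopic to a map into $\{\widetilde\Psi\geq b\}$.
Lifting the homotopy gives a map $K\to\R^M\times\R\times S$, which is equivariant by uniqueness of lifts.
On its image $\Psi>H^*$, so $v<0$ and $H(x,t_0)>0$.
By (a), its first component avoids $Z$.
\end{proof}

\subsection{Main Proofs}\label{apdx:main}

We use the Gaussian concentration inequality: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

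A perturbation that is small in Frobenius norm may still move a few elements a long way.
Both bounds need a continuous way of discounting those elements.
Given a nonempty closed interval $I\subset[0,\infty)$, define the \emph{defect} $c(X)\in\R^n$ as the vector of least Euclidean norm satisfying
$$
c_i\geq0,\qquad c_i+c_k\geq\dist(\|x_i-x_k\|,I)\quad\text{for all }i\neq k.
$$

\begin{lemma}\label{lem:defect}
The defect is continuous and equivariant.
If all distances between rows of $X$ lie in $I$, then $\|c(X')\|\leq\|X'-X\|_F$ for every $X'$.
\end{lemma}
\begin{proof}
The feasible set is nonempty, closed and convex, so the minimiser is unique and hence equivariant.
Adding the vector $(\|x_i'-x_i\|)_i$ sends feasible vectors for $X$ to feasible vectors for $X'$, and vice versa.
The feasible set is therefore continuous in the Hausdorff metric, and so its point of least norm is continuous.
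Under the last hypothesis $0$ is feasible for $X$, which gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the defect with $I=[\rho,\infty)$, and put $n'=p\lfloor n/p\rfloor$.
For any $X\in\rnd$, $i\leq n'$ and $j\leq N$, define
$$
a_i(X)=\frac{s-1}{2s}\bigl(\rho^2-4\rho\,c_i(X)\bigr),
\qquad
v_{ij}(X)=\max\bigl\{0,\;a_i(X)-\|x_i-f_j(X)\|^2\bigr\}.
$$
We claim that each column of $v(X)$ has at most $s-1$ nonzero entries.
For $i\neq k$,
$$
\|x_i-x_k\|^2\geq2\rho\|x_i-x_k\|-\rho^2\geq\rho^2-2\rho(c_i+c_k).
$$
Hence, for every set $A$ of $s$ indices and every $y\in\R^d$,
$$
\sum_{i\in A}\|x_i-y\|^2
\geq\frac1s\sum_{\{i,k\}\subset A}\|x_i-x_k\|^2
\geq\frac1s\left(\binom s2\rho^2-2\rho(s-1)\sum_{i\in A}c_i\right)
=\sum_{i\in A}a_i.
$$
Taking $y=f_j(X)$ proves the claim.

Let $\Gamma=\Z/p$ act on the first $n'$ rows by rotating each consecutive block of $p$ rows.
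Since $f$ is invariant, $v\circ g$ is equivariant.
Thus $Z=\{\zeta\mid v(g(\zeta))=0\}$ is closed and invariant.
Dividing $v\circ g$ by the sum of its entries maps the complement of $Z$ equivariantly to the simplicial complex $L$ of nonnegative $n'\times N$ matrices with total sum $1$ and at most $s-1$ nonzero entries in each column.
We have $\dim L\leq(s-1)N-1$.
A nonzero invariant column has at least $p\geq s$ nonzero entries, so $L$ has no fixed point.
As $p$ is prime, the action on $L$ is free.

The join of $(s-1)N+1$ copies of $\Gamma$ is a free complex of dimension $(s-1)N$ and is $((s-1)N-1)$-connected.
By Theorem~\ref{thm:dold} it has no equivariant map to $L$, and hence none to the complement of $Z$.
Theorem~\ref{thm:waist} now gives
$$
\E\dist(\xi,Z)^2\leq(s-1)N.
$$
By Gaussian concentration, with probability at least $1-e^{-u^2/2}$ there is a $\zeta\in Z$ with $\|\zeta-\xi\|_F\leq r$.
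Put $X'=g(\zeta)$, so that $\|X'-X\|_F\leq r$.
If the rows of $X$ are $\rho$-separated, Lemma~\ref{lem:defect} gives $\sum_ic_i(X')\leq r\sqrt n$.
Since $v(X')=0$, we conclude that
$$
nd\,\ell_f(X')\geq\sum_{i\leq n'}a_i(X')\geq\frac{s-1}{2s}\bigl(n'\rho^2-4\rho r\sqrt n\bigr),
$$
which is the stated bound.
\end{proof}

Lemma~\ref{lem:assign} rests on the connectivity of the space of assignments.
When all $s_j=1$, the following statement is the connectivity theorem for deleted products of \citet{bss}.
We include a proof of the form we need.

\begin{lemma}\label{lem:conn}
For integers $s_j\geq0$, let $K(m;s_1,\dots,s_N)$ be the space of nonnegative $m\times N$ matrices with no zero row and at most $s_j$ nonzero entries in column $j$.
This space is $q$-connected, where $q=\sum_js_j-m-1$.
\end{lemma}
\begin{proof}
We use induction on $m$.
For $m=0$ the space is a point.
For $m\geq1$ we may assume that some $s_j$ is positive, since otherwise $q\leq-2$.
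Cover the space by the open sets $U_j=\{w\mid w_{mj}>0\}$, where $s_j\geq1$.
For a nonempty set $J$ of such indices, move the last row linearly to the indicator vector of $J$.
This is a deformation retraction of $\bigcap_{j\in J}U_j$ onto a copy of $K(m-1;s_1',\dots,s_N')$, where $s_j'=s_j-1$ for $j\in J$ and $s_j'=s_j$ otherwise.
The intersection is therefore $(q-|J|+1)$-connected.
By the nerve theorem, a finite union is $q$-connected if each $t$-fold intersection of its members is $(q-t+1)$-connected \citep[Section~10]{bjorner}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assign}]
Put $D=Ns-n$.
For each pair of rows, record the first coordinate in which they differ and the sign of the difference, or record that they are equal.
These data divide $\rnd$ into finitely many strata, which are permuted by $S_n$ and on which $\kappa$ is constant.

Suppose that $X$ lies in the closure of a stratum $\sigma$.
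All equalities between initial segments of rows that hold on $\sigma$ also hold at $X$.
If $\kappa(X)=\kappa(\sigma)$, there are no further such equalities, and the signs agree by continuity, so $X\in\sigma$.
Consequently each stratum $\sigma$ is contained in the open set
$$
U_\sigma=\bigl\{X\mid\dist(X,\sigma)<\delta/2,\ \dist(X,\sigma)<\dist(X,\sigma')\text{ for all }\sigma'\neq\sigma\text{ with }\kappa(\sigma')=\kappa(\sigma)\bigr\}.
$$
Let $U\supset C$ be the union of the $U_\sigma$ with $\kappa(\sigma)\leq D$, and let $\mathcal N$ be the nerve of this cover.
The vertices of a simplex of $\mathcal N$ have distinct tie counts, so $\dim\mathcal N\leq D$.
Normalising the functions $\dist(X,\rnd\setminus U_\sigma)$ gives an equivariant map $U\to\mathcal N$.

Let $T_\sigma$ be the set of indices of the unrepeated rows on $\sigma$.
For a simplex $\tau$ of $\mathcal N$, let $K_\tau$ consist of the nonnegative $n\times N$ matrices with at most $s$ nonzero entries in each column, whose rows in $\bigcap_{\sigma\in\tau}T_\sigma$ are nonzero and whose rows outside $\bigcup_{\sigma\in\tau}T_\sigma$ are zero.
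These spaces have three properties.
\begin{enumerate}
\item[(a)] If $\tau'$ is a face of $\tau$, then $K_{\tau'}\subset K_\tau$.
\item[(b)] $K_\tau$ is $(D-1)$-connected. To see this, shrink the rows outside $\bigcap_{\sigma\in\tau}T_\sigma$ to zero and apply Lemma~\ref{lem:conn}.
\item[(c)] The stabiliser of $\tau$ fixes $\tau$ and $K_\tau$ pointwise. Indeed, it fixes each vertex $\sigma$, as their tie counts differ. It then preserves the lexicographic order of the rows on $\sigma$, and so fixes every index in $T_\sigma$.
\end{enumerate}
By induction over skeleta, we can thus define an equivariant map on $\mathcal N$ that sends each simplex $\tau$ into $K_\tau$.
We extend over one simplex in each orbit using (a) and (b), and transport the extension to the rest of the orbit using (c).

Let $w^0$ be the composite map on $U$.
If $X\in U_\sigma$ and $i\notin T_\sigma$, then $x_i$ is at distance less than $\delta$ from another row.
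Thus row $i$ of $w^0(X)$ is nonzero whenever $x_i$ is at distance at least $\delta$ from all other rows.
By compactness, its largest entry is at least some $a>0$ for all such $X\in C$ and all $i$.
Choose a continuous invariant function $\chi\geq0$ with compact support in $U$ and $\chi=1$ on $C$.
Then $w_{ij}=\min\{1,\chi w^0_{ij}/a\}$, extended by zero, has both required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We keep one slot equal to zero, and put $D=(N-1)s-n=(s-o(1))N$.

\emph{Matrices with many ties are far away.}
Sort the rows of a matrix lexicographically, and let $m_i$ be the length of the common initial segment of rows $i$ and $i+1$.
Then $\kappa=\sum_im_i$.
Hence $\{\kappa>D\}$ is covered by linear subspaces, each specified by an ordering of the rows and $n-1$ segment lengths with sum $D+1$.
Each subspace has codimension $D+1$, and their number is at most
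$$
n!\binom{D+n-1}{n-2}\leq(D+n)^n.
$$
The mean distance from a standard Gaussian $X$ to each subspace is at least $\sqrt D$.
By concentration,
$$
\Pr\bigl[\dist(X,\{\kappa>D\})<r+1\bigr]\leq\exp\Bigl(n\log(D+n)-\tfrac12\bigl(\sqrt D-r-1\bigr)^2\Bigr).
$$
This tends to zero, since $n\log(D+n)=o(N)$ while $\sqrt D-r-1$ is eventually at least a positive multiple of $\sqrt N$.

Fix $\eta\in(0,1/10)$ and put $I=[(1-\eta)\sqrt{2d},(1+\eta)\sqrt{2d}]$.
Let $G$ be the set of matrices at distance at least $r+1$ from $\{\kappa>D\}$ whose rows have squared norms at most $2d$ and mutual distances in $I$.
By the estimate above and \eqref{eq:typical}, $\Pr[X\in G]\to1$.
The closed $r$-neighbourhood $C$ of $G$ is compact and invariant, and $\kappa\leq D$ on $C$.

\emph{The predictor.}
Take $w$ from Lemma~\ref{lem:assign}, with $N-1$ slots and $\delta=1$.
Let $c$ be the defect for $I$.
Let $\psi\colon\R\to[0,1]$ be continuous, equal to $1$ up to $\eta\sqrt{2d}$ and to $0$ from $2\eta\sqrt{2d}$ onwards.
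For $j<N$ define
$$
f_j=\frac{\sum_i\psi(c_i)\,w_{ij}\,x_i}{\max\bigl\{1,\sum_i\psi(c_i)\,w_{ij}\bigr\}},
\qquad f_N=0.
$$
Then $f\in\cF_N$.

\emph{Its loss.}
Let $X\in G$ and $\|X'-X\|_F\leq r$.
Call an index $i$ good if $c_i(X')\leq\eta\sqrt{2d}$ and $x_i'$ is at distance at least $1$ from all other rows of $X'$.
By Lemma~\ref{lem:defect}, at most $r^2/(2\eta^2d)$ indices violate the first condition.
For large $d$ the remaining rows are more than $2$ apart, so each violating row is within distance $1$ of at most one of them.
Hence all but $r^2/(\eta^2d)=o(n)$ indices are good.

For a good index $i$, choose $j$ with $w_{ij}(X')=1$.
Then $f_j(X')=\sum_k\alpha_kx_k'$ is a convex combination of at most $s$ rows, and $\alpha_i=\max_k\alpha_k\geq1/s$.
The rows involved have defect below $2\eta\sqrt{2d}$, so their mutual distances lie between $(1-5\eta)\sqrt{2d}$ and $(1+5\eta)\sqrt{2d}$.
Using $\sum_k\alpha_k^2\leq\alpha_i$, we obtain
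\begin{align*}
\|x_i'-f_j(X')\|^2
&=\sum_k\alpha_k\|x_i'-x_k'\|^2-\frac12\sum_{k,l}\alpha_k\alpha_l\|x_k'-x_l'\|^2\\
&=d\Bigl(1-2\alpha_i+\sum_k\alpha_k^2+O(\eta)\Bigr)
\leq d\Bigl(1-\frac1s+O(\eta)\Bigr).
\end{align*}
For the other indices we use the zero slot, at a total cost of at most $4d\cdot o(n)+2r^2=o(nd)$.
Thus $\ell_f\leq1-1/s+O(\eta)+o(1)$ on $C$.

For $X\notin G$, the zero slot gives $\ell_f(X')\leq2(\|X\|_F^2+r^2)/(nd)$.
This has bounded second moment, so such $X$ contribute $o(1)$ to the risk.
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Let the prime $p$ tend to infinity so slowly that $p=o(n)$ and $pN=o(nd)$.
Apply Theorem~\ref{thm:lower} with $s=p$ and $u=\sqrt p$, taking $\rho^2=(2-o(1))d$ and $\beta=o(1)$ by \eqref{eq:typical}.
\end{proof}

The last proof adapts the product construction of \citet{vassiliev} and \citet{karasev}.
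For an odd prime $p$, let $\Z/p$ act cyclically on the space $F$ of ordered $p$-tuples of distinct points of $\R^d$.
We use the fact, going back to F.~Cohen, that
$H^*(B\Z/p;\mathbb F_p)\to H^*(F/(\Z/p);\mathbb F_p)$
is injective in degrees up to $(d-1)(p-1)$ \citep[Theorem~6.1]{blz}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Matrices with distinct rows have $\kappa\leq(d-1)(n-1)$.
The second assertion therefore follows from Lemma~\ref{lem:assign}, with $s=1$, $\delta=cn^{-1/d}$ and $f_j=\sum_iw_{ij}x_i$.

For the first assertion, fix an odd prime $p$ such that $(1-\eta)dp\leq(1-\eta/2)(d(p-1)+1)$.
Put $q=(d-1)(p-1)/2$ and $b=\lfloor n/p\rfloor$.
Let $\Z/p$ act on $\mathbb C^q$ by multiplication by a primitive $p$th root of unity.
The Euler class of this representation is nonzero modulo $p$ on $F/(\Z/p)$, and hence on $F_0/(\Z/p)$ for some compact invariant polyhedron $F_0\subset F$.
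By the K\"unneth formula, there is no $(\Z/p)^b$-equivariant map from $F_0^b$ to the unit sphere of $(\mathbb C^q)^b$.

Choose $b+1$ subcubes of $[0,1]^d$ with side lengths and mutual gaps at least a constant multiple of $n^{-1/d}$.
Place a scaled copy of the family $F_0$ in each of the first $b$, and fix the remaining $n-bp$ points, evenly spaced, in the last.
This gives a family of matrices parametrised by $F_0^b$, whose rows are $\delta$-separated with $\delta=c_0n^{-1/d}$ and $c_0=c_0(d,\eta)>0$.
Say that a block of $p$ rows is found if each of its rows lies within $\delta/4$ of a slot of $f$.

Put $t=\lfloor N/(d(p-1)+1)\rfloor+1$, and suppose that at least $t$ blocks are found for every member of the family.
Form the $bp\times N$ matrix with entries $\max\{0,\,2-4\|x_i-f_j(X)\|/\delta\}$, and divide each row by the larger of $1$ and its sum.
This maps $F_0^b$ equivariantly to the polyhedron $L$ of nonnegative matrices with at most one nonzero entry in each column, all row sums at most $1$, and at least $t$ blocks in which every row sum equals $1$.
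Its dimension is at most $N-tp\leq2qt-1$.

The stabiliser of a point of $L$ cannot rotate a nonzero block.
It therefore fixes a sphere of dimension at least $2qt-1$ in $(\mathbb C^q)^b$.
Extending over the cells of an equivariant triangulation gives an equivariant map from $L$ to the unit sphere, which is a contradiction.

So, for some member of the family, at most $t-1\leq(1-\eta/2)n/p$ blocks are found.
At least $\eta n/(2p)-1$ of its rows are then farther than $\delta/4$ from every slot.
For large $n$ and a sufficiently small $c\leq c_0$, this member lies in $C$ and has loss at least $cn^{-2/d}$.
\end{proof}

\end{document}
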